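\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\QK}{\mathcal{Q}_K}
\newcommand{\W}{\mathcal{W}_{1,w}}
\newcommand{\Law}{\operatorname{Law}}

\begin{document}

\title{A Coupling Proof of Conditional-Law Consistency\\ for Wasserstein Causal Forests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives an elementary proof of the excess-risk and consistency theorem for Wasserstein Causal Forests \citep[Theorem A.2]{souto2026wcf}, with the same hypotheses and constants. The smoothed energy divergence between two laws is a weighted integral, over all Gaussian noise levels, of the squared $L^2$ distance between their noisy versions. A small divergence therefore supplies a low noise level at which the two densities are close, and matching their common mass gives a cheap transport plan. The proof needs no Fourier analysis, no theory of weak convergence, no transport duality, and no prior result on strict propriety. It also yields explicit transport rates, and it replaces compact support by a necessary and sufficient tail condition.
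\end{abstract}

\section{Introduction}\label{sec:intro}

A conditional law can be fitted by minimizing an energy score, but the errors of its Lipschitz summaries are governed by a transport distance. A consistency theorem has to connect the two. \citet{souto2026wcf} makes this connection for Wasserstein Causal Forests (WCF), in which each outcome is a vector of quantiles and each treatment arm is modeled by a cloud of particles. Theorem A.2 of that paper, its main result on the law estimator, bounds the integrated energy divergence of an approximate risk minimizer and deduces transport consistency under compact support.

The risk comparison in that theorem is routine. The work lies in showing that the divergence is nonnegative, and that it can be small only when the transport distance is small. The original proof does this in two stages. It first shows that the divergence separates laws, using a Gaussian mixture formula, the Fourier representation of the Gaussian kernel, and the uniqueness theorem for characteristic functions. It then makes the separation uniform, using weak compactness of the laws on a compact set, metrization of weak convergence by the transport distance, and weak continuity of the divergence.

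This note keeps the mixture formula and replaces the other five ingredients by a completed square and an explicit coupling. The result is a single inequality between the two discrepancies, Proposition 3.2, which only has to be averaged over the covariate. Apart from the theorems of Fubini and Cauchy--Schwarz, the one fact imported is the triangle inequality for the transport distance. Separation of laws becomes a consequence of the argument instead of a step in it. The note contributes 1.~this proof of the full theorem, 2.~rates for its transport conclusion, and 3.~an extension to unbounded outcomes.

\paragraph{Related work.}

Strict propriety of the unsmoothed energy score is classical \citep{gneiting2007proper,szekely2013energy}. The usual proofs use characteristic functions or the Cram\'er--Wold theorem \citep{lyons2013distance}. The passage from separation to weak convergence on compact sets is also standard for kernel discrepancies \citep{sriperumbudur2010hilbert}. Quantitative transport bounds for unsmoothed energy kernels are due to \citet[Propositions 16 and 17]{modeste2024characterization}, who work with the spectral representation of the kernel; see also \citet[Appendix A]{rosenzweig2026gradient}. Those bounds do not concern the smoothed kernel with which WCF is fitted.

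The individual tools below are known. The mixture formula goes back to \citet{schoenberg1938metric} and \citet{micchelli1986interpolation}. Kernel statistics are read as $L^2$ distances between smoothed densities in \citet{anderson1994two}. Adding Gaussian noise and then coupling the densities is the method of \citet{horowitz1994mean}, and the bound by weighted total variation is a case of \citet[Theorem 6.15]{villani2009optimal}. \citet{zighem2026sharp} gives a multiscale version with compactly supported noise.

The closest precedent is \citet{vayer2023controlling}. For a kernel that is the self-convolution of one density, they bound the transport distance by a power of the kernel discrepancy plus an additive error fixed by the width of that density. The observation used here is that the smoothed energy divergence contains Gaussian kernels of \emph{every} width, each with positive weight. The additive error can therefore be made arbitrarily small, which removes the need for both the uniqueness step and the compactness step.

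\section{Targets and Estimator}\label{sec:model}

\subsection{Observations and causal targets}

The data $(X_i,A_i,Q_i)$, $i=1,\ldots,n$, are i.i.d.\ copies of $(X,A,Q)$. Here $X\in\R^d$ is a covariate, $A\in\{0,1\}$ is a treatment, and $Q$ lies in $\QK=\{q\in\R^K:q_1\leq\cdots\leq q_K\}$. Put
\[
 e_a(x)=\Prob(A=a\mid X=x),\qquad P_a(x)=\Law(Q\mid A=a,X=x),\qquad P=(P_0,P_1).
\]
The causal assumptions are that the potential outcomes satisfy $Q=Q^A$ and $Q^a\perp A\mid X$, and that $e_a(X)>0$ almost surely. They give $P_a(x)=\Law(Q^a\mid X=x)$ and are not needed for anything else.

Fix $K\geq1$ and positive weights $w_k$ summing to one, and write $|q|=(\sum_kw_kq_k^2)^{1/2}$. After multiplying coordinate $k$ by $\sqrt{w_k}$, this is the Euclidean norm. All densities and integrals below refer to the rescaled coordinates. For laws $\mu,\nu$ on $\R^K$ with finite first moments, let
\[
 \W(\mu,\nu)=\inf\{\E|Z-V|:Z\sim\mu,\ V\sim\nu\},
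\]
where the infimum runs over all couplings. This quantity satisfies the triangle inequality \citep[Chapter 6]{villani2009optimal}. Its value for laws on $\QK$ is the same whether they are viewed on $\QK$ or on $\R^K$.

\subsection{Particle laws and the energy objective}

Fix $\varepsilon\geq0$ and let $d_\varepsilon(p,q)=(|p-q|^2+\varepsilon^2)^{1/2}-\varepsilon$, so that $0\leq d_\varepsilon(p,q)\leq|p|+|q|$. The energy score and the energy divergence are
\begin{align*}
 S_\varepsilon(\mu;q)&=\int d_\varepsilon(p,q)\,d\mu(p)-\frac12\iint d_\varepsilon(p,p')\,d\mu(p)\,d\mu(p'),\\
 D_\varepsilon(\mu,\nu)&=-\iint d_\varepsilon(p,q)\,d(\mu-\nu)(p)\,d(\mu-\nu)(q).
\end{align*}
Expanding the last product gives
\begin{equation}
 \int\{S_\varepsilon(\mu;q)-S_\varepsilon(\nu;q)\}\,d\nu(q)=\tfrac12D_\varepsilon(\mu,\nu).\label{eq:score}
\end{equation}

A candidate is a pair $F=(F_0,F_1)$ of measurable conditional laws on $\QK$. It is an $M$-particle candidate if every $F_a(x)$ is an average of $M$ point masses. Its empirical and population risks are
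\[
 \widehat R_\varepsilon(F)=\frac1n\sum_{i=1}^nS_\varepsilon(F_{A_i}(X_i);Q_i),\qquad
 R_\varepsilon(F)=\E S_\varepsilon(F_A(X);Q).
\]
The symbol $\E_X$ denotes integration over a new covariate with the data held fixed. As in \citet{souto2026wcf}, every candidate is required to satisfy
\begin{equation}
 \E|Q|<\infty,\qquad \E_X\sum_{a=0}^1e_a(X)\int|q|\,dF_a(X)(q)<\infty.\label{eq:moments}
\end{equation}
Since $|S_\varepsilon(\mu;q)|\leq|q|+\int|p|\,d\mu(p)$, both $R_\varepsilon(F)$ and $R_\varepsilon(P)$ are finite. Given $(X,A)$, the outcome has law $P_A(X)$, so \eqref{eq:score} yields
\begin{equation}
 R_\varepsilon(F)-R_\varepsilon(P)=\frac12\,\E_X\sum_{a=0}^1e_a(X)\,D_\varepsilon(F_a(X),P_a(X)).\label{eq:risk}
\end{equation}

\section{Asymptotic Theory}\label{sec:theory}

\subsection{What the energy divergence measures}

Let $\mu,\nu$ be laws on $\R^K$ with finite first moments. For $s>0$, let $\varphi_s$ be the $N(0,s^2I_K)$ density, and let $f_s=\varphi_s*\mu$ and $g_s=\varphi_s*\nu$ be the densities obtained by adding noise of level $s$. Define
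\[
 \kappa=\int_0^\infty\{1-e^{-1/(4s^2)}\}\,ds,\qquad
 m(s)=\kappa^{-1}(4\pi s^2)^{K/2}e^{-\varepsilon^2/(4s^2)}.
\]
The integrand defining $\kappa$ is positive and at most $\min\{1,s^{-2}\}$. Hence $0<\kappa<\infty$, and $m(s)>0$ for all $s>0$.

\paragraph{Proposition 3.1 (an integral over noise levels).}
For every $\varepsilon\geq0$,
\begin{equation}
 D_\varepsilon(\mu,\nu)=\int_0^\infty m(s)\,\|f_s-g_s\|_{L^2}^2\,ds\ \geq\ 0.\label{eq:levels}
\end{equation}

\paragraph{Proof.}
Rescaling $s$ shows that $\kappa b=\int_0^\infty\{1-e^{-b^2/(4s^2)}\}\,ds$ for all $b\geq0$. Subtract the case $b^2=\varepsilon^2$ from the case $b^2=|p-q|^2+\varepsilon^2$ to get
\[
 \kappa\,d_\varepsilon(p,q)=\int_0^\infty e^{-\varepsilon^2/(4s^2)}\{1-e^{-|p-q|^2/(4s^2)}\}\,ds.
\]
Integrate this against $-(\mu-\nu)\otimes(\mu-\nu)$. Fubini's theorem applies because the integrand is nonnegative and $d_\varepsilon(p,q)\leq|p|+|q|$. For each $s$, the constant $1$ contributes nothing, since $\mu-\nu$ has total mass zero. Completing the square gives
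\[
 e^{-|p-q|^2/(4s^2)}=(4\pi s^2)^{K/2}\int\varphi_s(z-p)\,\varphi_s(z-q)\,dz,
\]
and the integral of this bounded kernel against $(\mu-\nu)\otimes(\mu-\nu)$ is $(4\pi s^2)^{K/2}\|f_s-g_s\|_{L^2}^2$. $\square$

\subsection{From noisy densities to a transport plan}

For $r,\delta>0$, put
\[
 T_r(\mu)=\int_{|q|>r}|q|\,d\mu(q),\qquad
 \Lambda(r,\delta)=\Big(\int_{|z|\leq2r}|z|^2\,dz\Big)^{1/2}\Big(\int_0^\delta m(s)\,ds\Big)^{-1/2}.
\]
The constant $\Lambda(r,\delta)$ is finite and does not depend on $\mu$ or $\nu$. The tail term $T_r$ vanishes for laws supported in the closed ball of radius $r$ about the origin.

\paragraph{Proposition 3.2 (transport bound).}
For all $r,\delta>0$,
\begin{equation}
 \W(\mu,\nu)\leq6\sqrt K\,\delta+\Lambda(r,\delta)\,D_\varepsilon(\mu,\nu)^{1/2}+2T_r(\mu)+2T_r(\nu).\label{eq:transport}
\end{equation}

\paragraph{Proof.}
By \eqref{eq:levels}, some $s\in(0,\delta)$ satisfies $\|f_s-g_s\|_{L^2}^2\leq D_\varepsilon(\mu,\nu)/\int_0^\delta m$. Fix this $s$ and transport $\mu$ to $\nu$ through $f_s$ and $g_s$.

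Let $Z\sim\mu$, and let $N$ be an independent standard normal vector. The pair $(Z,Z+sN)$ couples $\mu$ with $f_s$ at cost $s\,\E|N|\leq\sqrt K\,\delta$. The same holds for $\nu$ and $g_s$. To couple $f_s$ with $g_s$, leave the common mass $\min(f_s,g_s)$ in place, and pair the remainders $(f_s-g_s)_+$ and $(g_s-f_s)_+$ independently. These have equal mass, and a move from $z$ to $z'$ costs at most $|z|+|z'|$. Therefore
\[
 \W(\mu,\nu)\leq2\sqrt K\,\delta+\int|z|\,|f_s(z)-g_s(z)|\,dz.
\]
By Cauchy--Schwarz and the choice of $s$, the part of the integral over $|z|\leq2r$ is at most $\Lambda(r,\delta)D_\varepsilon(\mu,\nu)^{1/2}$. On the rest, use $|f_s-g_s|\leq f_s+g_s$ and
\begin{equation}
 |u+v|\,1\{|u+v|>2r\}\leq2|v|+2|u|\,1\{|u|>r\},\label{eq:tail}
\end{equation}
which follows from $|u+v|\leq2\max(|u|,|v|)$. With $u=Z$ and $v=sN$, this bounds the contribution of $f_s$ by $2\sqrt K\,\delta+2T_r(\mu)$. The contribution of $g_s$ is bounded in the same way. $\square$

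\medskip
If $D_\varepsilon(\mu,\nu)=0$, letting $\delta\downarrow0$ and $r\to\infty$ in \eqref{eq:transport} gives $\W(\mu,\nu)=0$, that is, $\mu=\nu$. This recovers strict propriety \citep[Proposition A.1]{souto2026wcf}, although the next proof does not need it.

\subsection{Conditional-law consistency}

\paragraph{Theorem 3.3 (excess risk and consistency; Theorem A.2 of \citealp{souto2026wcf}).}
In the setting of Section~\ref{sec:model}, assume that $e_0(X),e_1(X)\geq c>0$ almost surely. Let $\mathcal F_n$ be a nonempty deterministic class of $M_n$-particle candidates satisfying \eqref{eq:moments}. Put
\[
 U_n=\sup_{F\in\mathcal F_n}|\widehat R_\varepsilon(F)-R_\varepsilon(F)|,\qquad
 b_n=\inf_{F\in\mathcal F_n}R_\varepsilon(F)-R_\varepsilon(P),
\]
with $U_n$ assumed measurable. Let $\widehat F\in\mathcal F_n$ be jointly measurable in the data and the covariate, and suppose that $\widehat R_\varepsilon(\widehat F)\leq\inf_{F\in\mathcal F_n}\widehat R_\varepsilon(F)+o_n$ with $o_n\geq0$. Then
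\begin{equation}
 0\leq\E_X\sum_{a=0}^1D_\varepsilon(\widehat F_a(X),P_a(X))\leq\rho_n:=\frac2c\,(2U_n+b_n+o_n).\label{eq:oracle}
\end{equation}
In particular, the integrated divergence tends to zero in probability when $U_n,b_n,o_n\to_p0$. If, moreover, one compact set $C\subset\QK$ supports all the true and fitted laws, then
\begin{equation}
 W_{n,a}:=\E_X\W(\widehat F_a(X),P_a(X))\to_p0,\qquad a=0,1.\label{eq:consistency}
\end{equation}

\paragraph{Proof.}
The first step is the usual risk comparison, as in the original proof. For each $F\in\mathcal F_n$,
\[
 R_\varepsilon(\widehat F)\leq\widehat R_\varepsilon(\widehat F)+U_n\leq\widehat R_\varepsilon(F)+o_n+U_n\leq R_\varepsilon(F)+o_n+2U_n.
\]
Taking the infimum over $F$ gives $R_\varepsilon(\widehat F)-R_\varepsilon(P)\leq2U_n+b_n+o_n$. Now \eqref{eq:oracle} follows from \eqref{eq:risk}, because $e_a\geq c$ and $D_\varepsilon\geq0$.

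Choose $r>0$ with $|q|\leq r$ on $C$, so that both tail terms in \eqref{eq:transport} vanish. Apply \eqref{eq:transport} to $\widehat F_a(X)$ and $P_a(X)$, and average over $X$. Since $\E_XD_\varepsilon^{1/2}\leq(\E_XD_\varepsilon)^{1/2}\leq\rho_n^{1/2}$,
\begin{equation}
 W_{n,a}\leq6\sqrt K\,\delta+\Lambda(r,\delta)\,\rho_n^{1/2}\qquad\text{for every }\delta>0.\label{eq:finite}
\end{equation}
Given $\eta>0$, take $\delta=\eta/(12\sqrt K)$. Then $\Prob(W_{n,a}>\eta)\leq\Prob\{\Lambda(r,\delta)\rho_n^{1/2}>\eta/2\}\to0$. $\square$

\subsection{Rates and unbounded outcomes}

The proof of the theorem is complete. Because its constants are explicit, it has two further consequences that the original compactness argument does not provide.

\paragraph{Corollary 3.3a (transport rates).}
Under the compact-support condition of Theorem 3.3, there is a constant $B$, depending only on $K$, $w$, $C$, and $\varepsilon$, such that on the event $0<\rho_n<1$,
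\[
 W_{n,a}\leq B\,\rho_n^{1/(K+3)}\quad\text{if }\varepsilon=0,\qquad
 W_{n,a}\leq B\,\{\log(1/\rho_n)\}^{-1/2}\quad\text{if }\varepsilon>0.
\]

\paragraph{Proof.}
Integrating $m$ over $(\delta/2,\delta)$ shows that $\Lambda(r,\delta)\leq B_0\,\delta^{-(K+1)/2}e^{\varepsilon^2/(2\delta^2)}$, where $B_0$ depends only on $K$ and $r$. Inequality \eqref{eq:finite} holds for all $\delta$ at once, so $\delta$ may depend on the data. If $\varepsilon=0$, take $\delta=\rho_n^{1/(K+3)}$. If $\varepsilon>0$, put $\ell=\log(1/\rho_n)$ and take $\delta=\varepsilon(2/\ell)^{1/2}$. The second term of \eqref{eq:finite} is then at most a constant times $\ell^{(K+1)/4}e^{-\ell/4}$, which is at most a constant times $\ell^{-1/2}$. $\square$

\paragraph{Corollary 3.3b (the exact tail condition).}
Drop compact support from Theorem 3.3, keep $U_n,b_n,o_n\to_p0$, and fix an arm $a$. Then $W_{n,a}\to_p0$ if and only if
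\begin{equation}
 \lim_{r\to\infty}\limsup_{n\to\infty}\Prob\{\E_XT_r(\widehat F_a(X))>\eta\}=0\qquad\text{for every }\eta>0.\label{eq:ui}
\end{equation}

\paragraph{Proof.}
Let $t(r)=\E_XT_r(P_a(X))$. Overlap and \eqref{eq:moments} give $t(r)\leq c^{-1}\E[|Q|\,1\{|Q|>r\}]\to0$ as $r\to\infty$. Averaging \eqref{eq:transport} with its tail terms gives
\[
 W_{n,a}\leq6\sqrt K\,\delta+\Lambda(r,\delta)\rho_n^{1/2}+2t(r)+2\,\E_XT_r(\widehat F_a(X)).
\]
Given $\eta>0$, take $\delta=\eta/(24\sqrt K)$. For every $r$ with $t(r)\leq\eta/8$,
\[
 \limsup_n\Prob(W_{n,a}>\eta)\leq\limsup_n\Prob\{\E_XT_r(\widehat F_a(X))>\eta/8\}.
\]
Letting $r\to\infty$ shows that \eqref{eq:ui} is sufficient.

Conversely, for any coupling $(Z,V)$ of $\mu$ and $\nu$, apply \eqref{eq:tail} with $u=V$ and $v=Z-V$. Taking expectations and then the infimum over couplings gives $T_{2r}(\mu)\leq2\W(\mu,\nu)+2T_r(\nu)$. Thus $\E_XT_{2r}(\widehat F_a(X))\leq2W_{n,a}+2t(r)$, so $W_{n,a}\to_p0$ implies \eqref{eq:ui}. $\square$

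\medskip
Condition \eqref{eq:ui} is the familiar uniform-integrability criterion, averaged over the covariate. It restricts only the fitted laws. By Markov's inequality, it holds whenever $\sup_n\E\,\E_X\int|q|^{1+\gamma}\,d\widehat F_a(X)(q)<\infty$ for some $\gamma>0$. The true laws need only the first moment in \eqref{eq:moments}, so Gaussian tails are allowed.

\section{Conclusion}\label{sec:conclusion}

The excess-risk bound for WCF needs only the nonnegativity in \eqref{eq:levels}. Transport consistency follows by selecting one low noise level from the same integral and coupling the two noisy densities. The argument treats $\varepsilon=0$ and $\varepsilon>0$ together, and it uses neither the particle form of the fitted laws nor the ordering of the quantiles.

The scope remains that of the original theorem. Convergence of $U_n$, $b_n$, and $o_n$ is a hypothesis, and it is not verified here for the boosting algorithm. The rates in Corollary 3.3a are not claimed to be optimal. The separate limit theorem for calibrated scalar effects \citep[Theorem A.4]{souto2026wcf} follows the standard argument of \citet{chernozhukov2018double} and is not revisited.

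\end{document}
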